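# Self-Adaptive Weighted Auxiliary Variables: An Approximation Scheme for Frobenius Weights and Inapproximability for Spectral Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how well the self-adaptive weighted penalty loss of Liu, Gu and Ng can be minimized over its auxiliary variables, with the parameters of a fully connected network of depth $L$ held fixed. For 1-Lipschitz activations, their consistency theorem places the forward pass within a factor $L$ of this non-convex minimum. We improve the factor to $1+\varepsilon$, in time $2^{O(\varepsilon^{-2})}$ times a polynomial in the width and the depth. The scheme relies on the Frobenius norms in the weights. Consistency survives when they are replaced by a smaller Schatten $p$-norm, and for fixed $p$ the exponential factor then becomes $2^{O(\varepsilon^{-p})}$. For ReLU networks, these exponents are optimal under the Gap Exponential Time Hypothesis (Gap-ETH), already at depth three. With spectral norms and ReLU, approximation within $cL$ is NP-hard for an absolute constant $c>0$ and all large $L$.

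## 1 Introduction

Least squares learning fits a deep neural network $\phi$ to a dataset by solving

$$\min_\theta\ \frac1N\sum_{n=1}^N|\phi(x_n;\theta)-y_n|^2. \tag{1}$$

The method of auxiliary variables [2] gives every hidden layer its own variable and enforces the layer equations by quadratic penalties. One then alternates between the network parameters and the auxiliary variables. Each parameter update is a linear least squares problem, whereas the auxiliary variables pass through the activation and pose a non-convex problem.

Earlier work avoids this non-convex step by splitting further [3] or by changing the penalty so that each block is convex [4]. For block coordinate descent, convergence to critical points is proved in [5], and convergence to global minima is proved in [6] under conditions on the data and the architecture.

Liu, Gu and Ng [1] weight each penalty by the product of the squared Frobenius norms of all later weight matrices. For 1-Lipschitz activations, the loss in (1) is at most $L$ times the loss of this self-adaptive weighted penalty model (SAPM), and the two losses agree at the forward pass. The model has since been extended to second-order equations [7] and to cross-entropy training [8].

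However, [1, 7, 8] update the hidden-layer variables by gradient steps, and the guarantee proved for these steps is that the loss does not increase [8]. To our knowledge, the best approximation ratio available for the minimum over the auxiliary variables is the factor $L$ given by consistency. Local search cannot improve it in general (Section 2.2). The weights also look wasteful. The consistency proof works with spectral norms, which can make the weights exponentially smaller.

This work shows that the two possible improvements compete with each other. The Frobenius norms, introduced in [1] for consistency, also make the minimum approximable to any fixed accuracy at every depth. Smaller norms make this more expensive, at a rate that we determine. At the spectral norm, the factor $L$ cannot be improved by more than a constant unless P = NP.

The closest complexity results concern other problems. Verification [9] and inversion [10] of ReLU networks are NP-hard, and tight Gap-ETH bounds are known for training depth-two networks to an additive error [11]. Hardness of deciding whether a loss can vanish does not transfer to our problem, because the SAPM minimum vanishes exactly when the forward pass fits the data.

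Several of our tools have earlier sources. The one-layer step follows the relaxation and rounding approach to sparse regression [12, 13], combined with low-rank enumeration in the spirit of [14]. Products of Schatten norms are used in [15] to remove the depth from sample complexity bounds. Our repeated covering argument adapts the construction of exponential attractors [16].

### 1.1 Contributions

All results concern fully connected networks of depth $L$ and width $M$, with the network parameters fixed.

- For 1-Lipschitz activations and Schatten-$p$ weights with fixed $2\le p<\infty$, we minimize over all auxiliary variables jointly within a factor $1+\varepsilon$. The time is $2^{O(\varepsilon^{-p})}$ times a polynomial whose degree depends only on $p$. A single layer needs the factor $2^{O(\varepsilon^{-p/2})}$ (Theorem 1).
- For ReLU, both problems are NP-hard to solve exactly, and both exponents are optimal under Gap-ETH (Theorem 2).
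- For ReLU, it is NP-hard to approximate the minimum within $cL$ for spectral weights and large $L$, and within $2^M$ for constant weights (Theorem 3).
- For ReLU, assuming P ≠ NP, an efficiently computable unitarily invariant norm admits a polynomial-time approximation scheme if and only if it is unbounded on the identity matrices (Theorem 4).

| Weights | Guarantee (1-Lipschitz activation) | Lower bound (ReLU) |
|---|---|---|
| Constant [2] | none | factor $2^M$ is NP-hard |
| Frobenius [1] | $1+\varepsilon$ in time $2^{O(\varepsilon^{-2})}\,\mathrm{poly}$ | time $2^{\Omega(\varepsilon^{-2})}$ under Gap-ETH |
| Schatten-$p$ | $1+\varepsilon$ in time $2^{O(\varepsilon^{-p})}\,\mathrm{poly}$ | time $2^{\Omega(\varepsilon^{-p})}$ under Gap-ETH |
| Spectral | factor $L$, by the forward pass | factor $cL$ is NP-hard |

*Table 1. Minimization over all auxiliary variables.*

### 1.2 Organization

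Section 2 recalls the model and normalizes it. Section 3 develops the approximation scheme, and Section 4 proves the lower bounds. Section 5 concludes.

## 2 Fully-connected Neural Networks

### 2.1 Models with Auxiliary Variables

Let $L\ge2$, $W_1\in\mathbb R^{M\times d}$, $W_2,\dots,W_{L-1}\in\mathbb R^{M\times M}$ and $W_L\in\mathbb R^{1\times M}$, with biases $b_l$. The activation $\sigma$ is 1-Lipschitz and acts entry-wise. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Schatten norm $\|W\|_{S_p}$ is the $\ell^p$ norm of the singular values.

With the parameters fixed, the penalty loss is an average of independent problems, one per sample. It therefore suffices to treat a single sample $(x,y)$. For $a_1,\dots,a_{L-1}\in\mathbb R^M$ and $2\le p\le\infty$, define

$$F_p(a)=\sum_{l=1}^L\omega_l\,\|W_l\sigma(a_{l-1})+b_l-a_l\|^2,\qquad \omega_l=\prod_{j=l+1}^L\|W_j\|_{S_p}^2, \tag{2}$$

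where $\sigma(a_0)$ stands for $x$, $a_L=y$ and $\omega_L=1$. Let $V_p=\min_aF_p(a)$.

The case $p=2$ is SAPM with unit penalty constants, as in the algorithms and experiments of [1]. The case $p=\infty$ gives spectral weights. Taking $\omega_l\equiv1$ instead gives the standard penalty model.

As a function of one block $a_l$, the two terms of (2) that contain it are a multiple of

$$\mathcal S(a)=\|W\sigma(a)-t\|^2+\|W\|_{S_p}^2\|a-z\|^2, \tag{3}$$

where $W=W_{l+1}$ and $t,z$ are fixed vectors. This is the subproblem treated by a gradient step in [1, Section 2.4].

To approximate a minimum $V$ within a factor $K$ means to return a number in $[V,KV]$. Our algorithms also return a point with that value. A finite $p$ is a fixed rational number, and implied constants may depend on it.

### 2.2 Normalization and Consistency

We may assume $W_2,\dots,W_L\ne0$. Indeed, if $W_j=0$, then $\omega_l=0$ for all $l<j$, and these layers can be deleted.

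Let $z_1=W_1x+b_1$ and $z_l=W_l\sigma(z_{l-1})+b_l$ be the forward pass, and put $e=y-z_L$. If $e=0$, the forward pass is optimal. Otherwise, set

$$u_l=\frac{\sqrt{\omega_l}}{e}(a_l-z_l),\qquad A_l=\frac{W_{l+1}}{\|W_{l+1}\|_{S_p}},\qquad \psi_l(u)=\frac{\sqrt{\omega_l}}{e}\Big[\sigma\Big(z_l+\frac{eu}{\sqrt{\omega_l}}\Big)-\sigma(z_l)\Big].$$

Then $u_L=1$ and $\psi_l(0)=0$. Each $\psi_l$ is *coordinatewise 1-Lipschitz*: its $i$-th entry is a 1-Lipschitz function of the $i$-th entry of its argument. Write

$$f_l(u)=A_l\psi_l(u),\qquad v_1=0,\qquad v_{l+1}=f_l(u_l),\qquad r_l=\|u_l-v_l\|.$$

Substitution in (2) gives

$$F_p(a)=e^2\,\mathcal E(u),\qquad \mathcal E(u):=\sum_{l=1}^Lr_l^2. \tag{4}$$

Since $\|v_{l+1}\|\le\|u_l\|\le\|v_l\|+r_l$, the Cauchy–Schwarz inequality yields

$$\|u_l\|,\ \|v_l\|\le\sqrt{L\,\mathcal E(u)},\qquad\text{and in particular}\qquad \mathcal E(u)\ge 1/L. \tag{5}$$

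So the minimum is attained. The forward pass has $\mathcal E=1$, and hence $e^2/L\le V_p\le e^2$. This is the consistency argument of [1, Theorems 1 and 2], and it applies to every $p$.

Note that local search can lose the whole factor $L$. Take ReLU, $M=1$, $x=y=1$ and all $W_l=1$. Let $b_{L-1}=-1-\delta$ with $0<\delta<1$, and let the other biases vanish. The last hidden neuron is inactive, so the forward pass is a strict local minimum of value $1$. Giving every layer the residual $(1+\delta)/L$ attains the value $(1+\delta)^2/L$.

## 3 An Approximation Scheme

In this section $p<\infty$. Suppose $\|A\|_{S_p}\le1$, and let $s_1\ge s_2\ge\cdots$ be the singular values of $A$, padded with zeros. Hölder's inequality gives

$$\frac1k\sum_{i\le k}s_i^2\le\vartheta(k):=k^{-2/p},\qquad\text{and hence}\qquad s_i^2\le\vartheta(k)\quad(i>k). \tag{6}$$

The same bounds hold for the column norms of $A$, sorted in decreasing order. This is because the sum of any $k$ diagonal entries of $A^\top A$ is at most the sum of its $k$ largest eigenvalues. We use the norm only through (6).

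### 3.1 One Layer

The first step locates the few coordinates that have large columns and treats the remaining choices by a convex relaxation.

**Lemma 1.** *Suppose $A$ has at most $M$ rows and $M$ columns, $\|A\|_{S_p}\le1$, and $\psi$ is coordinatewise 1-Lipschitz. Given vectors $q,q'$ and numbers $\lambda\ge1$ and $0<\varepsilon\le1$, the function*

$$G(u)=\|u-q\|^2+\lambda\|A\psi(u)-q'\|^2$$

*can be minimized within a factor $1+\varepsilon$ in time $2^{O((\lambda/\varepsilon)^{p/2})}\mathrm{poly}(M)$.*

*Proof.* By translation, assume $q=0$. Let $G^*=\min G$ and $\tau=\varepsilon/28$. For every $u$,

$$G(0)\le\lambda\big(\|A\psi(u)-q'\|+\|u\|\big)^2\le(1+\lambda)G(u).$$

If $G(0)=0$, we are done. Otherwise one of $O(\log(1+\lambda))$ known powers of two satisfies $R/2\le\sqrt{G^*}\le R$. We try all of them, together with all guesses below, and keep the best point. It suffices to analyze the correct choices.

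Let $\Gamma=h\mathbb Z\cap[-R,R]$ with $h=\tau R/\sqrt{(1+\lambda)M}$. Round each coordinate of a minimizer toward zero onto $\Gamma$. Since $\sqrt G$ is $\sqrt{1+\lambda}$-Lipschitz, the resulting point $\hat u$ satisfies

$$\|\hat u\|\le R,\qquad G(\hat u)\le(\sqrt{G^*}+\tau R)^2\le G^*+3\tau R^2.$$

Order the columns $\alpha_i$ of $A$ by decreasing norm. Put $k=\lceil(\lambda/\tau)^{p/2}\rceil$, so that $\lambda\vartheta(k)\le\tau$. For each coordinate $i\le k$, guess the integer $j_i=\lfloor\sqrt k\,\hat u_i/R\rfloor$. Since $\sum_i|j_i|\le2k$, there are at most $2^k\binom{3k}{k}\le16^k$ guesses. Define

$$\Gamma_i=\Gamma\cap\Big[\frac{j_iR}{\sqrt k},\frac{(j_i+1)R}{\sqrt k}\Big]\quad(i\le k),\qquad \Gamma_i=\Gamma\quad(i>k),$$

and discard guesses for which some $\Gamma_i$ is empty.

Let $U$ have independent coordinates, where $U_i$ has a distribution $\mu_i$ on $\Gamma_i$. The function

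$$\overline G(\mu)=\mathbb E\|U\|^2+\lambda\|A\,\mathbb E\psi(U)-q'\|^2$$

is a convex quadratic in the probabilities. Minimize it to additive accuracy $\tau R^2$. The point mass at $\hat u$ is feasible, so the computed $\mu$ satisfies

$$\mathbb E\|U\|^2\le\overline G(\mu)\le G^*+4\tau R^2\le2R^2.$$

By independence,

$$\mathbb E\,G(U)=\overline G(\mu)+\lambda\sum_i\|\alpha_i\|^2\operatorname{Var}\psi_i(U_i). \tag{7}$$

For every constant $c$, we have $\operatorname{Var}\psi_i(U_i)\le\mathbb E(\psi_i(U_i)-\psi_i(c))^2\le\mathbb E(U_i-c)^2$. The variance is therefore at most $R^2/k$ for $i\le k$, and at most $\mathbb EU_i^2$ for $i>k$. By (6) for the columns, the last term of (7) is at most $\lambda\vartheta(k)(R^2+2R^2)\le3\tau R^2$. Thus

$$\mathbb E\,G(U)\le G^*+7\tau R^2\le(1+\varepsilon)G^*.$$

Finally, (7) evaluates the expectation for any product distribution. We can therefore fix the coordinates one at a time without increasing it. ∎

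Note that without any guessing, (7) gives $\mathbb EG(U)\le(1+\lambda\max_i\|\alpha_i\|^2)\overline G(\mu)$. For the subproblem (3) with Frobenius weights and columns of comparable norm, the convex relaxation alone loses only a factor $1+O(1/M)$.

### 3.2 Reachable States

Next, we need a short list of candidates for each $v_l$. A direct grid is too large. The vector $v_l$ can have norm of order $\sqrt L$, so singular values as small as $L^{-1/2}$ can matter, and a grid in that many directions has size exponential in $L$. We instead refine a cover while passing through the preceding $O(\log(L/\varepsilon))$ layers. Each refinement uses the following net.

**Lemma 2.** *Suppose $\|A\|_{S_p}\le1$ and $0<\delta\le1$. One can list a set $\mathcal N(A,\delta)$ of $2^{O(\delta^{-p})}$ points such that every $Aw$ with $\|w\|\le1$ is within distance $\delta$ of the set.*

*Proof.* Let $A=\sum_is_i\xi_i\zeta_i^\top$ be a singular value decomposition, and let $k=\lceil(2/\delta)^p\rceil$. List the points $k^{-1/2}\sum_{i\le k}s_ij_i\xi_i$ with integers $j_i$ satisfying $\sum_i|j_i|\le k$. There are at most $2^k\binom{2k}{k}\le8^k$ of them.

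Given $w$, round $\sqrt k\,\zeta_i^\top w$ toward zero to obtain $j_i$. Then $\sum_{i\le k}|j_i|\le k$. By (6), the squared error is at most

$$\frac1k\sum_{i\le k}s_i^2+s_{k+1}^2\le2\vartheta(k)\le\frac{\delta^2}2.\qquad∎$$

**Lemma 3.** *For $0<\varepsilon\le1$, one can list sets $Q_1=\{0\},Q_2,\dots,Q_L$, each of size $2^{O(\varepsilon^{-p})}L^{O(1)}$, such that every $u$ with $\mathcal E(u)\le1$ satisfies*

$$\sum_{l=1}^L\operatorname{dist}(v_l,Q_l)^2\le6\varepsilon^2\,\mathcal E(u). \tag{8}$$

*The time needed is $2^{O(\varepsilon^{-p})}\mathrm{poly}(M,L)$.*

*Proof.* Fix $l\ge2$ and $R\in[1/L,1]$. We first cover the values of $v_l$ arising from those $u$ for which

$$\mathcal E(u)\le1,\qquad r_j\le2^{l-j}R\quad\text{for all }j<l. \tag{9}$$

Put

$$\Delta_j=4^{l-j}\varepsilon R,\qquad T=\lceil\log_4(L^2/\varepsilon)\rceil,\qquad j_0=\max\{1,l-T\}.$$

For $j=j_0,\dots,l$, we construct sets $P_j$, independent of $u$, such that $\operatorname{dist}(v_j,P_j)\le\Delta_j$ whenever (9) holds.

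Start with $P_{j_0}=\{0\}$. If $j_0=1$, then $v_{j_0}=0$. Otherwise $\Delta_{j_0}\ge L^2R\ge L\ge\|v_{j_0}\|$ by (5).

Now suppose that $q\in P_j$ is within $\Delta_j$ of $v_j$. Then

$$\|u_j-q\|\le\rho_j:=\Delta_j+2^{l-j}R,$$

so $v_{j+1}-f_j(q)=A_jw$ for some $w$ with $\|w\|\le\rho_j$. We may therefore take the set of sums

$$P_{j+1}=f_j(P_j)+\rho_j\,\mathcal N(A_j,\delta_j),\qquad \frac1{\delta_j}=\frac{\rho_j}{\Delta_{j+1}}=4+\frac{4}{2^{l-j}\varepsilon}. \tag{10}$$

The last set $P_l$ is within $\varepsilon R$ of $v_l$. By Lemma 2,

$$\log|P_l|=O\Big(\sum_{i=1}^T\big(1+2^{-ip}\varepsilon^{-p}\big)\Big)=O(\log L+\varepsilon^{-p}),$$

and the same bound holds for the intermediate sets.

Let $Q_l$ be the union of the sets $P_l$ over all powers of two $R\in[1/L,1]$. Given $u$ with $\mathcal E(u)\le1$, define

$$t_l=\max\Big\{\frac1L,\ \max_{j<l}2^{-(l-j)}r_j\Big\}\le1.$$

The smallest power of two $R\ge t_l$ satisfies (9), so $\operatorname{dist}(v_l,Q_l)\le2\varepsilon t_l$. Using $\mathcal E(u)\ge1/L$, we get

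$$\sum_{l=2}^Lt_l^2\le\frac1L+\sum_jr_j^2\sum_{i\ge1}4^{-i}\le\frac43\,\mathcal E(u).$$

This proves (8). ∎

### 3.3 All Layers

The two ingredients combine into a shortest path problem.

**Theorem 1.** *Suppose $\sigma$ is 1-Lipschitz, $2\le p<\infty$ and $0<\varepsilon\le1$. For any network parameters and any sample, a deterministic algorithm finds auxiliary variables with*

$$F_p(a)\le(1+\varepsilon)V_p$$

*in time $2^{O(\varepsilon^{-p})}\mathrm{poly}(d,M,L)$, where the degree of the polynomial depends only on $p$. The subproblem (3) can be minimized within a factor $1+\varepsilon$ in time $2^{O(\varepsilon^{-p/2})}\mathrm{poly}(M)$.*

*Proof.* For (3), divide by $\|W\|_{S_p}^2$ and apply Lemma 1 with $\lambda=1$. The case $W=0$ is trivial.

For the joint problem, build a directed graph with vertex layers $Q_1,\dots,Q_L$ and a sink. For $q\in Q_l$ and $q'\in Q_{l+1}$, apply Lemma 1 to

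$$\|u-q\|^2+\varepsilon^{-1}\|f_l(u)-q'\|^2. \tag{11}$$

Store the computed point on the edge $(q,q')$, and use its value as the length of that edge. Join each $q\in Q_L$ to the sink by an edge of length $|1-q|^2$. Since $\lambda=1/\varepsilon$, each edge costs time $2^{O(\varepsilon^{-p})}\mathrm{poly}(M)$. By Lemma 3, the graph can be built and searched in the stated time.

Let $q_1,\dots,q_L$ be a shortest path from $Q_1$ to the sink, and let $\ell$ be its length. Let $\tilde u_1,\dots,\tilde u_{L-1}$ be the points stored on it, and put $\tilde u_L=1$. For $l\ge2$,

$$\|\tilde u_l-f_{l-1}(\tilde u_{l-1})\|^2\le(1+\varepsilon)\Big[\|\tilde u_l-q_l\|^2+\varepsilon^{-1}\|q_l-f_{l-1}(\tilde u_{l-1})\|^2\Big].$$

Summing, and using $q_1=0$, gives $\mathcal E(\tilde u)\le(1+\varepsilon)\ell$.

On the other hand, let $u$ minimize $\mathcal E$, so that $\mathcal E(u)\le1$. Put $g_l=\operatorname{dist}(v_l,Q_l)$. Consider the path through the points of $Q_l$ nearest to $v_l$, and use $u_l$ as a competitor in (11). By (8) and the triangle inequality in $\mathbb R^L$,

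$$\ell\le(1+\varepsilon)\sum_{l=1}^L\Big[(r_l+g_l)^2+\frac{g_l^2}{\varepsilon}\Big]\le(1+\varepsilon)\Big[(1+\sqrt6\,\varepsilon)^2+6\varepsilon\Big]\mathcal E(u).$$

Hence $\mathcal E(\tilde u)\le(1+O(\varepsilon))\min\mathcal E$, with an absolute constant. Rescaling $\varepsilon$ and using (4) completes the proof. ∎

### 3.4 Implementation

The procedure is summarized below. For $N$ samples, it is run once per sample.

> **Algorithm 1.** Approximate $\min_aF_p(a)$.
>
> 1. Compute the forward pass and the normalized maps $f_l$.
> 2. Build the sets $Q_l$ by (10).
> 3. Compute the edge lengths (11) by Lemma 1.
> 4. Find a shortest path and return $a_l=z_l+e\tilde u_l/\sqrt{\omega_l}$.

Our running times count arithmetic operations and evaluations of $\sigma$. They use polynomial-time routines for the singular value decomposition and for convex quadratic programming [17].

For ReLU and rational data, the same bounds hold for bit operations, up to a polynomial in the input length. Replace each $\|W_j\|_{S_p}$ by a rational upper bound within a factor $1+\varepsilon/L$. This changes $F_p$ by a factor $1+O(\varepsilon)$ and makes the maps $f_l$ rational. The error in Lemma 2 is only $\delta/\sqrt2$, which leaves room to use an approximate decomposition and to round the net. Every point of $Q_l$ then arises from at most $L$ rational piecewise affine maps. In Lemma 1, one may decrease $h$ to a power of two and increase $k$ to a square.

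## 4 Lower Bounds

In this section, $\sigma$ is ReLU and all data are rational.

### 4.1 Maximum Cut

Gap-ETH [21, 22] asserts that, for some constants $c_0,\gamma_0>0$, no algorithm running in time $O(2^{c_0n})$ can distinguish two kinds of 3-CNF formulas with $n$ variables and $O(n)$ clauses: satisfiable ones, and those in which every assignment violates at least a $\gamma_0$ fraction of the clauses.

We use the following standard consequence of the PCP theorem [18] and the linear-size gap-preserving reductions of [19, 20].

**Fact.** *There are constants $D\ge1$ and $0<\gamma\le1$ with the following property. Given a graph with $n$ vertices and maximum degree at most $D$, and a number $\kappa>0$, it is NP-hard to distinguish*

$$\text{YES: }\ \mathrm{mc}\ge\kappa\qquad\text{from}\qquad\text{NO: }\ \mathrm{mc}\le\kappa-\gamma n,$$

*where $\mathrm{mc}$ is the size of a maximum cut. Under Gap-ETH, this task needs time $2^{\Omega(n)}$.*

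By taking two disjoint copies of the graph, we may assume that some maximum cut is balanced, with $n/2$ vertices on each side.

Let $m$ be the number of edges. Let $K$ and $C$ be the signed and unsigned $m\times n$ incidence matrices, and let $B=K^\top K$ be the Laplacian. Then $\|B\|\le2D$ and $\|C\|^2\le2D$. For $s\in\{0,1\}^n$, the entry $(Bs)_i$ counts the cut edges at $i$ when $s_i=1$, and is nonpositive when $s_i=0$. Consequently,

$$\sum_i\sigma((Bs)_i)=\mathrm{cut}(s),\qquad \|Cs-\mathbf 1\|^2=m-\mathrm{cut}(s). \tag{12}$$

We write $\langle w\rangle$ for the mean of the entries of $w\in\mathbb R^n$, and put $J=\mathbf 1\mathbf 1^\top/n$. Operations inside $\langle\cdot\rangle$ are entry-wise.

### 4.2 Frobenius and Schatten Weights

The weights force a graph on $n$ vertices to enter with strength only about $n^{-1/p}$. To make such a weak coupling decisive, we use a strong rank-one connection to balance every neuron exactly between its off and on states. The identity behind this is

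$$(a+1)^2-4\sigma(a)=(|a|-1)^2. \tag{13}$$

**Theorem 2.** *Suppose $\sigma$ is ReLU, $2\le p<\infty$, and $L\ge3$ is fixed. Computing $V_p$, or the minimum of (3), is NP-hard. Under Gap-ETH, there is $c_p>0$ such that no algorithm, given $\varepsilon$, does either of the following:*

1. *approximates $V_p$ within $1+\varepsilon$ in time $2^{c_p\varepsilon^{-p}}$ times a polynomial in the input length;*
2. *approximates the minimum of (3) within $1+\varepsilon$ in time $2^{c_p\varepsilon^{-p/2}}$ times such a polynomial.*

*Proof.* Choose a rational $\eta$ with

$$\frac{\gamma}{20D^2n^{1/p}}\le\eta\le\frac{\gamma}{10D^2n^{1/p}}. \tag{14}$$

Both $\begin{bmatrix}\eta B\\ J\end{bmatrix}$ and $\begin{bmatrix}\eta C\\ J\end{bmatrix}$ have Schatten norm at most $1+2D\eta n^{1/p}<\sqrt2$.

We pad each matrix with one new diagonal entry so that its squared norm equals $2$. The new neurons have zero biases and targets, and no other connections. Their terms are nonnegative and vanish when their variables are zero, so we omit them below. Unconnected neurons likewise make all widths equal. A rational padding entry attains the value $2$ up to a relative error $\varepsilon$, which changes the objective by at most the same relative error. We account for this at the end of each part.

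For $a\in\mathbb R^n$, write $h=\sigma(a)$, let $s$ be the indicator vector of $\{i:a_i>0\}$, and put $\Delta=\langle(|a|-1)^2\rangle^{1/2}$. Then

$$\|h-s\|\le\sqrt n\,\Delta. \tag{15}$$

*All layers.* Take $L=3$, $y=39/2$, and

$$W_1=0,\quad b_1=-\mathbf 1,\qquad W_2=\begin{bmatrix}\eta B\\ J\end{bmatrix},\quad b_2=\begin{bmatrix}-\mathbf 1\\0\end{bmatrix},\qquad W_3=\frac1n\big[\mathbf 1^\top\ \ 2\cdot\mathbf 1^\top\big],\quad b_3=0.$$

Since $W_1=0$, further layers can be placed in front without changing the minimum. We have $\omega_2=5/n$ and $\omega_1=10/n$. Write $a_1=a$, $a_2=(g,g')$ and $\xi=\eta Bh$. Then

$$F_p=\rho^2+5\langle(g+1-\xi)^2\rangle+5\langle(g'-\langle h\rangle)^2\rangle+10\langle(a+1)^2\rangle,$$

where $\rho=y-\langle\sigma(g)\rangle-2\langle\sigma(g')\rangle$.

For the lower bound, start from

$$\rho^2\ge20\rho-100=290-20\langle\sigma(g)\rangle-40\langle\sigma(g')\rangle.$$

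For scalars $t,z$ and $w\ge0$, completing the square gives

$$(t-z)^2-2w\sigma(t)\ge\min\{0,\,-2wz-w^2\}.$$

Apply this to $g_i$ with $(z,w)=(\xi_i-1,2)$, and to $g'_i$ with $(z,w)=(\langle h\rangle,4)$. Together with (13), we obtain

$$F_p\ge210-20\langle\sigma(\xi)\rangle-40\langle h\rangle+10\langle(a+1)^2\rangle=210-20\eta\langle\sigma(Bh)\rangle+10\Delta^2.$$

By (12) and (15), $\langle\sigma(Bh)\rangle\le\mathrm{mc}/n+2D\Delta$. Put $\mu=\eta\,\mathrm{mc}/n$. Minimizing over $\Delta$ yields

$$V_p\ge210-20\mu-40\eta^2D^2.$$

For the upper bound, let $s$ be a balanced maximum cut, and take

$$a=2s-\mathbf 1,\qquad g=a+\eta Bs,\qquad g'=\tfrac92\mathbf 1.$$

The signs of the entries of $Bs$ give $\sigma(g)=s+\eta\sigma(Bs)$, so $\rho=10-\mu$. Thus

$$V_p\le(10-\mu)^2+10+80+20=210-20\mu+\mu^2.$$

Since $0\le\mu\le\eta D$, we conclude from (14) that $V_p\le210$ and

$$\Big|V_p-210+\frac{20\eta\,\mathrm{mc}}n\Big|\le40\eta^2D^2\le4\gamma\eta.$$

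The YES and NO values are therefore separated by a known interval of length $12\gamma\eta$. An approximation with $\varepsilon=\gamma\eta/1000$ distinguishes them, also after the padding error. Here $\varepsilon^{-p}=\Theta(n)$, so the Fact proves the claims about $V_p$.

*One layer.* In (3), take

$$W=\begin{bmatrix}\eta C\\ J\end{bmatrix},\qquad t=\begin{bmatrix}\eta\mathbf 1\\ \frac92\mathbf 1\end{bmatrix},\qquad z=-\mathbf 1.$$

By (13),

$$\frac{\mathcal S(a)}n=20+\Big(\langle h\rangle-\frac12\Big)^2+2\Delta^2+\frac{\eta^2}n\|Ch-\mathbf 1\|^2.$$

A balanced maximum cut gives the value $S_0=20+\eta^2(m-\mathrm{mc})/n\le21$. For any $a$, (12), (15) and $m\le Dn/2$ imply

$$\|Ch-\mathbf 1\|^2\ge\|Cs-\mathbf 1\|^2-2\|Cs-\mathbf 1\|\,\|C(h-s)\|\ge m-\mathrm{mc}-2Dn\Delta.$$

Hence

$$\frac{\mathcal S(a)}n\ge S_0+2\Delta^2-2\eta^2D\Delta\ge S_0-\frac{\eta^4D^2}2\ge S_0-\frac{\gamma\eta^2}2.$$

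The YES and NO values of $\min\mathcal S/n$ are separated by a known interval of length $\gamma\eta^2/2$. An approximation with $\varepsilon=\gamma\eta^2/1000$ distinguishes them, again after the padding error. Now $\varepsilon^{-p/2}=\Theta(n)$, which completes the proof. ∎

Note that [1, Section 2.4] mentions closed-form ReLU updates, citing [3]. Those formulas come from a finer splitting, in which the neurons decouple. By Theorem 2, the subproblem (3) has no efficiently computable closed form unless P = NP.

### 4.3 Spectral and Constant Weights

With spectral norms, identity layers carry $n$ independent signals without increasing the weights. This makes the problem much harder.

**Theorem 3.** *Suppose $\sigma$ is ReLU. There is an absolute constant $c>0$ such that, for every fixed $L\ge1/c$, approximating $V_\infty$ within a factor $cL$ is NP-hard. With constant weights $\omega_l\equiv1$ and $L=3$, approximating the minimum within a factor $2^M$ is NP-hard.*

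*Proof.* Take $y=\kappa$, $W_1=0$, $W_2=\dots=W_{L-2}=I_n$, and

$$W_{L-1}=\begin{bmatrix}K\\-K\\I_n\end{bmatrix},\qquad b_{L-1}=\begin{bmatrix}0\\0\\-\mathbf 1\end{bmatrix},\qquad W_L=\big[\mathbf 1^\top\ \ \mathbf 1^\top\ \ {-D}\mathbf 1^\top\big].$$

All other biases vanish, and unconnected neurons bring every hidden layer to width $M=2m+n$. Applied to $h=\sigma(a_{L-2})\ge0$, the last two layers compute

$$H(h)=\sum_{\{i,j\}\text{ an edge}}|h_i-h_j|-D\sum_i\sigma(h_i-1).$$

Replacing each $h_i$ by $\min\{h_i,1\}$ does not decrease $H$. On $[0,1]^n$, the function $H$ is convex and equals the cut size at each vertex of the cube. Hence $H(h)\le\mathrm{mc}$ for all $h\ge0$.

Also, $\|W_{L-1}\|^2\le4D+1\le5D$ and $\|W_L\|^2\le2D^2n$. So $\omega_l\le10D^3n$ for $l\le L-2$.

In the YES case, let $s$ be a maximum cut and put $h=(\kappa/\mathrm{mc})s$, so that $H(h)=y$. Take $a_l=\frac{l}{L-2}h$ for $l\le L-2$, and $a_{L-1}=W_{L-1}h+b_{L-1}$. The last two residuals vanish, and

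$$V_\infty\le\frac{10D^3n^2}{L-2}.$$

In the NO case, every choice of auxiliary variables satisfies

$$\gamma n\le y-H(h)\le|y-W_L\sigma(a_{L-1})|+\|W_L\|\,\|a_{L-1}-W_{L-1}h-b_{L-1}\|. \tag{16}$$

The right side is at most $\sqrt{2F_\infty}$, so $V_\infty\ge\gamma^2n^2/2$. The ratio of the two bounds is at least $\gamma^2L/(60D^3)$. This proves the first claim with $c=\gamma^2/(100D^3)$.

For constant weights, take $L=3$ and multiply $W_2$ by $\Lambda=\lceil2D/\gamma\rceil2^M$. In the YES case, $a_1=h/\Lambda$ gives a loss of at most $n/\Lambda^2$. In the NO case, (16) with $h=\Lambda\sigma(a_1)$ and the unscaled matrix shows that the loss is at least

$$\frac{\gamma^2n^2}{1+\|W_L\|^2}\ge\frac{\gamma^2n}{3D^2}.$$

The ratio exceeds $2^M$. ∎

For spectral weights, the forward pass is thus optimal among polynomial-time algorithms up to a constant factor, unless P = NP.

### 4.4 General Norms

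The proofs also settle the question for all unitarily invariant norms. Consider a norm on finitely supported sequences that is invariant under permutations and sign changes and equals $1$ at $(1,0,0,\dots)$. Applied to the singular values, it defines a matrix norm $\nu$ with

$$s_k(A)\,\nu(I_k)\le\nu(A)\le\|A\|\,\nu(I_{\operatorname{rank}A}). \tag{17}$$

In particular $\|A\|\le\nu(A)$, so the weights $\omega_l=\prod_{j>l}\nu(W_j)^2$ are consistent with constant $L$.

**Theorem 4.** *Suppose $\sigma$ is ReLU, $\nu$ is computable to any given precision in polynomial time, and P ≠ NP. With the weights defined by $\nu$, and with width and depth part of the input, the minimum over the auxiliary variables has a polynomial-time approximation scheme if and only if $\nu(I_k)\to\infty$.*

*Proof.* Suppose $\nu(I_k)\to\infty$. By (17), every matrix with $\nu(A)\le1$ satisfies (6) with

$$\vartheta(k)=\frac1k\sum_{i\le k}\nu(I_i)^{-2}\longrightarrow0.$$

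In Lemma 1, choose $k$ with $\lambda\vartheta(k)\le\tau$. In Lemma 2, choose $k$ with $\vartheta(k)\le\delta^2/4$. In (10), we always have $\delta_j\ge\varepsilon/8$, and $\delta_j\ge1/8$ for all but at most $\log_2(1/\varepsilon)$ indices. Hence $|Q_l|$ is at most $L^{O(1)}$ times a function of $\varepsilon$, and the proof of Theorem 1 gives the scheme.

Otherwise the nondecreasing sequence $\nu(I_k)$ is bounded by a constant $\nu_0$. Repeat the depth-three construction of Theorem 2 with $\nu_0$ in place of $n^{1/p}$ in (14). By (17), $\nu(W_2)\le1+2D\eta\nu_0<\sqrt2$. The padded norm is continuous, nondecreasing and unbounded in the padding entry, so that entry can be found by bisection. Since $W_3$ has rank one, $\omega_2$ is unchanged. The estimates therefore hold as before, and $\varepsilon=\gamma\eta/1000$ is now a constant. Approximation within this fixed factor $1+\varepsilon$ is NP-hard. ∎

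## 5 Conclusion

This work studies the non-convex step of the self-adaptive weighted penalty model for fully connected networks. With the Frobenius weights of [1] and a 1-Lipschitz activation, all auxiliary variables can be optimized jointly within $1+\varepsilon$, in time polynomial in the width and the depth for each fixed $\varepsilon$. For ReLU, the exponent $\varepsilon^{-2}$ is optimal under Gap-ETH, and Schatten-$p$ weights raise it to $\varepsilon^{-p}$. Unless P = NP, the scheme is lost exactly when the norm becomes equivalent to the spectral norm uniformly in the dimension.

These are worst-case results for fixed network parameters, and they do not imply that alternating minimization finds a globally optimal network. The polynomial in Theorem 1 has a large degree, and we have not tested the algorithm numerically. Future work could reduce this degree, or treat the physics-informed model of [1], whose weights also depend on the auxiliary derivatives.
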